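# A Sensor Dichotomy for Infinite-Horizon Verification and Control of Bounded, Nondegenerate Partially Observable Stochastic Hybrid Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-horizon safety probabilities of a partially observable stochastic hybrid system can be approximated by gridding. Over an infinite horizon, even reachability probabilities of finite state models cannot be approximated in general. We determine which sensors remove this obstruction. Our systems have finitely many inputs and a bounded hybrid state space divided into cells. The transition kernel is Lipschitz within cells, its density between two cells is either zero or bounded above and below, and the set of possible observations depends only on the cell. Call a sensor *resolving* if one observation can, with positive probability, make any prescribed box of states arbitrarily likely. For computable model data, we prove that maximal probabilities of ω-regular specifications can be approximated for all such systems with a given sensor if and only if the sensor is resolving. In that case near-optimal controllers can be synthesized, and it is decidable whether the maximal probability is one. Otherwise approximation is undecidable for a single fixed system. A linear measurement of a continuous state in Gaussian noise is never resolving. If it has full column rank and the mode sensor is resolving, one additional quadratic measurement makes it so, however large the noise. The results concern computability and do not yield efficient approximation algorithms.

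## I. Introduction

Many requirements on a safety critical system have no deadline. A vehicle must dock before it collides, or every request must eventually be served. When the controller sees only noisy measurements, a designer needs to know the best probability with which such a requirement can be met, and a controller that nearly attains it.

For fully observed stochastic hybrid systems, dynamic programming formulations are available for safety [2] and for automata specifications [3]. For a partially observable discrete time stochastic hybrid system (PODTSHS), the safety problem becomes a dynamic program over an information state that also records whether safety has held so far [4], [5]. Lesser and Oishi [1] turned this program into a numerical method by gridding states and observations, or by using Gaussian mixtures. Their error bounds grow with the horizon, and they name other verification objectives as a direction for further work. Barrier methods such as [6] certify particular controllers, but do not approximate the optimum.

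The dependence on the horizon reflects a real obstruction. For finite partially observable Markov decision processes (POMDPs), the maximal probability of ever reaching a target cannot be approximated [7], [8], and it is undecidable whether it equals one [9]. Recent work has found subclasses that escape these results. In a *revealing* POMDP, each state is announced exactly with positive probability. Almost-sure parity objectives are then decidable [10], and parity and long-run average values can be approximated [11], [12]. Reachability values can also be approximated when the state, input and observation together determine the next state [13].

Three things separate these results from the systems of [1]. The state is continuous. A measurement in Gaussian noise never excludes any state. Finally, a temporal specification brings an automaton whose state depends on the hidden trajectory and is not measured at all. The product of a revealing POMDP with such an automaton need not be revealing.

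We address all three difficulties for bounded systems with nondegenerate, piecewise Lipschitz dynamics and computable data (Assumptions 1 and 2 and Definition 2). The answer depends only on the sensor.

First, for a resolving sensor, every ω-regular specification reduces, up to error $\varepsilon$, to a finite-horizon problem with an explicit horizon. This gives approximation and synthesis algorithms, and an exponential time test for maximal probability one. To our knowledge, the treatment of an unmeasured automaton is new even for finite systems with exact revelations.

Second, every other sensor admits one fixed system for which approximation is undecidable, with the specification as the only input. The linear Gaussian sensor of [1] is of this kind. We give an example with that sensor whose true value is $1/2$, while every midpoint grid abstraction has value $1$.

The resolving condition is a continuous state form of the unbounded likelihood ratio condition from finite memory testing [14] and social learning [15]. It is known in that literature that Gaussian location signals do not single out intermediate states [16]. Our proof builds on the layering of states by value-preserving actions in [11]. Because revelations are now inexact, we replace the stopping argument used there by a quantitative maximum principle. The undecidability proof uses restarts to turn a ratio of path weights into a probability, an idea related to the constructions in [7], [8] and [17].

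Section II gives the model and the main theorem. Section III reformulates verification as a stopping problem. Section IV gives the algorithm and its converse, Section V treats switched affine systems with Gaussian noise, and Section VI concludes. Proofs are collected in the Appendix.

## II. Background

### A. Notation

We write $|\sigma|$ for the mass of a measure, $|D|$ for the cardinality of a set, and $t^+=\max\{t,0\}$. The symbol $\|\cdot\|_1$ denotes the $L^1$ or total variation norm. A *family* is a nonempty collection of subsets of a finite set that is closed under taking subsets. Kernels and policies are Borel measurable.

### B. PODTSHS with Bounded State

**Definition 1.** A PODTSHS is a tuple $\mathcal H=(\mathcal S,\mathcal U,\mathcal Y,\tau,\gamma,\rho)$ with the following components.

1. $\mathcal S$ is the disjoint union of a finite set $\mathcal C$ of *cells*. Each cell is a bounded rectangle of some dimension, possibly a point. The measure $ds$ is normalized Lebesgue measure on each cell, and $c(s)$ is the cell containing $s$.
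2. $\mathcal U$ is a finite input set.
3. $\mathcal Y$ is a standard Borel observation space with a reference probability measure $dy$.
4. $\tau(s'|s,u)$ is a transition density.
5. $\gamma(y|s)$ is an observation density, called the *sensor*.
6. $\rho$ is an initial probability measure.

A cell typically consists of a mode and a region of continuous states. Bisecting every side of every cell $k$ times gives the *boxes of level $k$*.

A policy $\pi$ selects $u_n=\pi_n(y_1,\dots,y_n)$. The system evolves by $s_0\sim\rho$, $s_{n+1}\sim\tau(\cdot|s_n,u_n)$ and $y_{n+1}\sim\gamma(\cdot|s_{n+1})$. Randomized policies do not increase any supremum below, as one sees by conditioning on the random seed. Two assumptions are in force throughout.

**Assumption 1.** There are constants $\kappa\in(0,1]$ and $L\ge1$, and a *cell graph* with edges $c\xrightarrow{u}c'$, such that for $s\in c$ and $s'\in c'$,

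$$\kappa\le\tau(s'|s,u)\le 1/\kappa\quad\text{if }c\xrightarrow{u}c',\qquad \tau(s'|s,u)=0\quad\text{otherwise}.$$

Moreover, $\|\tau(\cdot|s,u)-\tau(\cdot|\bar s,u)\|_1\le L2^{-k}$ whenever $s$ and $\bar s$ lie in the same box of level $k$.

**Assumption 2.** For each $y$, the set $\{s:\gamma(y|s)>0\}$ is the union of a set of cells $O(y)\subseteq\mathcal C$. We write $\mathcal O$ for the collection of values that $O(y)$ takes on sets of positive measure.

The cell graph is arbitrary, so absorbing modes and sharp guards are allowed. Some lower bound like $\kappa$ is needed even with perfect observations: if a target is entered with probability $\theta$ at each step, the reach probability jumps at $\theta=0$.

**Definition 2.** A *finite approximation of accuracy $\eta$* replaces $\tau(\cdot|s,u)$, $\gamma(\cdot|s)$ and $\rho$ by objects within $\eta$ in $\|\cdot\|_1$, uniformly in $s$ and $u$. The new kernels must depend on states only through their boxes of some level, and on observations only through a finite partition of $\mathcal Y$. They therefore define a finite POMDP.

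A system is *effective* if it is given by its cells, cell graph, $\kappa$, $L$, $\mathcal O$, the cells charged by $\rho$, and a program that produces finite approximations with rational probabilities to any requested accuracy. Effective sensors are defined in the same way.

For Gaussian kernels with computable parameters, gridding states and observations as in [1] provides such a program. By replacing one kernel at a time, we obtain the following standard estimate.

> **(P)** If the kernels and initial laws of two systems differ uniformly by at most $\eta$, then under any fixed policy the probabilities of an event determined by the first $N$ steps differ by at most $(2N+1)\eta$.

### C. Verification Problem

A specification is a deterministic parity automaton $\mathcal D=(D,d_0,\delta,\Omega)$, with updates $d_{n+1}=\delta(d_n,c(s_n),u_n)$ and priorities $\Omega:D\to\mathbb N$. Let $J$ be the largest value that $\Omega(d_n)$ takes infinitely often, and put

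$$p^*(\mathcal H,\mathcal D)=\sup_\pi\mathbb P^\pi[J\text{ is even}].$$

Every ω-regular property of cells and inputs, and hence every linear temporal logic formula over them, has this form. The controller does not observe $d_n$. A specification is *co-safe* if acceptance means entering an absorbing set of automaton states. Reach-avoid objectives are co-safe.

**Problem 1.** Given an effective system $\mathcal H$, an automaton $\mathcal D$ and a rational $\varepsilon>0$, compute $p^*(\mathcal H,\mathcal D)$ to within $\varepsilon$.

### D. Resolving Sensors

For $B\subseteq\mathcal S$, put $\gamma_B(y)=\int_B\gamma(y|s)\,ds$, and define

$$r(k,\eta)=\min_{B\text{ of level }k}\int\big(\eta\,\gamma_B(y)-\gamma_{\mathcal S\setminus B}(y)\big)^+dy. \tag{1}$$

**Definition 3.** The sensor is *resolving* if $r(k,\eta)>0$ for all $k\ge0$ and $\eta\in(0,1]$.

Equivalently, under the uniform prior, the posterior probability of each box has essential supremum one. The observations that come close to this supremum may be very rare. The property is unchanged when cells are subdivided into boxes, since subdivision rescales $ds$ by bounded factors.

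**Theorem 1.** Fix a state space and an effective sensor satisfying Assumption 2. Consider all systems with this sensor that satisfy Assumption 1, allowing any finite input set and any subdivision of the cells into boxes. The following are equivalent.

- (a) The sensor is resolving.
- (b) One algorithm solves Problem 1 for all effective systems in this class.
- (c) For every automaton, and for fixed cells, inputs, $\rho$, $\kappa$ and $L$, the value $p^*$ is continuous in $\tau$ for the distance $\sup_{s,u}\|\tau(\cdot|s,u)-\bar\tau(\cdot|s,u)\|_1$.

## III. Reformulation Using a Stopping Problem

### A. The α-Function Representation

An *information state* is a finite measure $\sigma$ on $\mathcal S\times D$. The automaton state takes the place of the binary safety variable of [4], [5]. We use the unnormalized update

$$(\Phi_{y,u}\sigma)(ds',d')=\gamma(y|s')\Big[\sum_d\int\tau(s'|s,u)\,\mathbf 1\{\delta(d,c(s),u)=d'\}\,\sigma(ds,d)\Big]ds',$$

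and write $Q_uF(\sigma)=\int F(\Phi_{y,u}\sigma)\,dy$. Note that $Q_u|\cdot|=|\cdot|$.

The *support* of $\sigma$ is the set of pairs $(c,d)$ with $\sigma(c\times\{d\})>0$. For $X\subseteq\mathcal C\times D$, let

$$\operatorname{Post}(X,u)=\{(c',\delta(d,c,u)):(c,d)\in X,\ c\xrightarrow{u}c'\}.$$

Assumptions 1 and 2 give

$$\operatorname{supp}\Phi_{y,u}\sigma=\operatorname{Post}(\operatorname{supp}\sigma,u)\cap(O(y)\times D). \tag{2}$$

Fix a family $\mathcal W$ of subsets of $\mathcal C\times D$. A *rule* follows a policy until a bounded stopping time and then names a set $W\in\mathcal W$, using only the observations. It *wins* if $(c(s_n),d_n)\in W$ at that time.

Let $h(\sigma)=\max_{W\in\mathcal W}\sigma\{(s,d):(c(s),d)\in W\}$. The optimal winning mass $V_N$ over rules that stop by time $N$, and its increasing limit $V$, satisfy

$$V_0=h,\qquad V_{N+1}=\max\{h,\max_uQ_uV_N\},\qquad V=\max\{h,\max_uQ_uV\}. \tag{3}$$

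The first two identities are finite-horizon dynamic programming, and the third follows by monotone convergence.

**Lemma 1.** Let $s$ and $\bar s$ lie in one cell. For every policy $\pi$, every $d$, and every event $E$ that depends on $s_0$ only through its cell,

$$\mathbb P^\pi_{s,d}[E]\le\kappa^{-2}\,\mathbb P^\pi_{\bar s,d}[E].$$

For a probability vector $\beta$ on $D$, the *pure state* $[s,\beta]$ is the product of the point mass at $s$ with $\beta$. Call $F$ *regular* if $F(\sigma)=\sup_{\alpha\in\Gamma}\int\alpha\,d\sigma$, where each $\alpha\in\Gamma$ takes values in $[0,1]$ and each $\alpha(\cdot,d)$ varies by at most $L2^{-k}$ on every box of level $k$. We abbreviate $\sigma(B\times D)$ to $\sigma(B)$.

**Lemma 2.** The functions $|\cdot|$, $V_N$ and $V$ are regular. Let $F$ be regular, let $B$ be a box of level $k$ with $\sigma(B)>0$, and put $\beta(d)=\sigma(B\times\{d\})/\sigma(B)$. Then for every $s\in B$,

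$$-L2^{-k}\sigma(B)\le F(\sigma)-\sigma(B)F([s,\beta])\le L2^{-k}\sigma(B)+\sigma(\mathcal S\setminus B). \tag{4}$$

### B. Finite Horizon Approximation

A *node* is a pair $(c,\beta)$, and its support is $\{c\}\times\operatorname{supp}\beta$. Its *successors* under $u$ are the nodes $(c',\beta')$ such that $c\xrightarrow{u}c'$ and $\beta'$ is the image of $\beta$ under $\delta(\cdot,c,u)$. Along any path, $\beta$ is pushed forward by a map from $D$ to $D$. Hence at most

$$M=|\mathcal C|\,|D|^{|D|}$$

nodes are reachable from a given node. This finiteness is what allows the automaton to remain unmeasured.

The next lemma says that any finite set of nodes can be left, or play can be stopped in it, at almost no cost.

**Lemma 3.** Let $Z$ be a finite nonempty set of nodes, let $\bar V=\sup\{V([s,\beta]):(c(s),\beta)\in Z\}$, and let $\eta>0$. There are $(c,\beta)\in Z$ and $s\in c$ for which one of the following holds:

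- $h([s,\beta])\ge\bar V-\eta$;
- $Q_uV([s,\beta])\ge\bar V-\eta$ for an input $u$ under which $(c,\beta)$ has a successor outside $Z$.

We state the horizon bound in a form that will also decide whether a value equals one. Given a family $\mathcal A$, call $u$ *$\mathcal A$-safe at $X$* if $\operatorname{Post}(X,u)\cap(O\times D)\in\mathcal A$ for every $O\in\mathcal O$. Every cell belongs to some $O\in\mathcal O$. Thus the successors of a node under an $\mathcal A$-safe input have their supports in $\mathcal A$.

**Definition 4.** A pair $(\mathcal A,F)$ with $F$ regular is *admissible* if the following hold.

- **(A1)** Whenever $\operatorname{supp}\sigma\in\mathcal A$, either $F(\sigma)\le h(\sigma)$, or $F(\sigma)\le Q_uF(\sigma)$ for an input that is $\mathcal A$-safe at $\operatorname{supp}\sigma$.
- **(A2)** For every finite nonempty set $Z$ of nodes with supports in $\mathcal A$, and every $\eta>0$, there is $\sigma=[s,\beta]$ with $(c(s),\beta)\in Z$ such that either $F(\sigma)\le h(\sigma)+\eta$, or $F(\sigma)\le Q_uF(\sigma)+\eta$ for an $\mathcal A$-safe input under which this node has a successor outside $Z$.

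By (3) and Lemma 3, the family of all sets and the function $V$ form an admissible pair. For $a\in(0,1]$, define

$$R(a)=r\Big(\Big\lceil\log_2\frac{4L}{a}\Big\rceil,\ \frac{a\kappa^2}{2|\mathcal C|}\Big).$$

By (1), $R(a)\le a/2$.

**Theorem 2.** Let $\varepsilon\in(0,1)$, and suppose that positive numbers $a_0,\dots,a_{M+1}$ satisfy

$$a_0=\varepsilon/2,\qquad a_{j+1}\le R(a_j)/2. \tag{5}$$

Such numbers exist if the sensor is resolving. Put

$$N=(M+1)\lceil1/a_{M+1}\rceil. \tag{6}$$

Then every admissible pair satisfies $F(\sigma)\le V_N(\sigma)+\varepsilon|\sigma|$ whenever $\operatorname{supp}\sigma\in\mathcal A$. In particular, $0\le V(\sigma)-V_N(\sigma)\le\varepsilon|\sigma|$ for every $\sigma$.

The idea is to compare the gap $F-V_n$ with its supremum. The gap is small wherever stopping is nearly optimal. A resolving observation carries a definite part of this improvement back through one transition. Condition (A2) supplies enough nearly lossless transitions to carry it to every information state.

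### C. Supports with Value One

Let $\operatorname{Win}(\mathcal W)$ be the family of sets $X\subseteq\mathcal C\times D$ with the following property: for every $\eta>0$, one rule wins with probability at least $1-\eta$ from every $(s,d)$ with $(c(s),d)\in X$.

Call a family $\mathcal A$ *valid* if the following hold.

- **(B1)** Every $X\in\mathcal A\setminus\mathcal W$ has an $\mathcal A$-safe input.
- **(B2)** Every nonempty set $\{c_0\}\times E_0\in\mathcal A$ starts a finite sequence of sets $\{c_i\}\times E_i$ that ends in $\mathcal W$. Here $c_i\xrightarrow{u_i}c_{i+1}$, $E_{i+1}=\delta(E_i,c_i,u_i)$, and $u_i$ is $\mathcal A$-safe at $\{c_i\}\times E_i$.

**Lemma 4.** We have $V(\sigma)=|\sigma|$ if and only if $\operatorname{supp}\sigma\in\operatorname{Win}(\mathcal W)$. If the sensor is resolving, then $\operatorname{Win}(\mathcal W)$ is the largest valid family. It can then be computed from the cell graph, $\mathcal O$, $\delta$ and $\mathcal W$ in time polynomial in $|\mathcal U|$ and $2^{|\mathcal C||D|}$.

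### D. From Parity Objectives to Stopping

For an even priority $j$, let $\mathsf E_j$ be the event that $\Omega(d_n)\le j$ for all $n$, with equality infinitely often. A *promise* is a triple $(c,d,j)$ with $j$ an even priority. A policy *keeps* a set $P$ of promises *with error $\eta$* if $\mathbb P^\pi_{s,d}[\mathsf E_j]\ge1-\eta$ for all $(c,d,j)\in P$ and $s\in c$.

Let $\mathcal K$ be the family of sets of promises that can be kept with arbitrarily small error. Let $\mathcal W^*$ be the family of their projections onto $\mathcal C\times D$. Write $\sigma_0$ for the product of $\rho$ with the point mass at $d_0$.

**Lemma 5.** For $\mathcal W=\mathcal W^*$, we have $p^*(\mathcal H,\mathcal D)=V(\sigma_0)$.

To compute $\mathcal K$, introduce an automaton with states $(d,j,b)$, where $b\in\{0,1\}$, and an absorbing state $\bot$. On reading $(c,u)$, it moves from $(d,j,b)$ to $\bot$ if $\Omega(d)>j$, and otherwise to

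$$\big(\delta(d,c,u),\ j,\ \max\{b,\mathbf 1\{\Omega(d)=j\}\}\big).$$

For a family $\mathcal F$ of sets of promises, use the stopping problem of this automaton to define

$$\Psi(\mathcal F)=\Big\{P:\ P\times\{0\}\in\operatorname{Win}\big(\{P'\times\{1\}:P'\in\mathcal F\}\big)\Big\}.$$

**Lemma 6.** $\mathcal K$ is the largest family $\mathcal F$ with $\mathcal F\subseteq\Psi(\mathcal F)$.

## IV. Approximate Solution and Its Limits

### A. Resolving Sensors

**Theorem 3.** Let $\mathcal H$ satisfy Assumptions 1 and 2 and have a resolving sensor, and let $\mathcal D$ be a parity automaton.

1. The family $\mathcal W^*$ depends only on the cell graph, $\mathcal O$ and $\mathcal D$. It can be computed in time polynomial in $|\mathcal U|$ and $2^{|\mathcal C||D|^2}$. Given also the cells charged by $\rho$, one can decide within the same bound whether $p^*=1$.
2. For $\mathcal W=\mathcal W^*$ and the horizon (6), $0\le p^*-V_N(\sigma_0)\le\varepsilon$.
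3. For effective systems, one algorithm solves Problem 1 and produces a program for a policy that satisfies $\mathcal D$ with probability at least $p^*-\varepsilon$.

The policy first plays a finite-horizon rule. It then keeps a set of promises through an infinite sequence of finite phases, which may quantize the observations more and more finely.

**Theorem 4.** Let $\mathcal H$ have a resolving sensor. Let $\mathcal H_i$ be systems on the same spaces, all satisfying Assumptions 1 and 2 with the same $\kappa$ and $L$ as $\mathcal H$. Suppose their kernels and initial laws converge to those of $\mathcal H$ uniformly in $\|\cdot\|_1$. Then

$$p^*(\mathcal H_i,\mathcal D)\to p^*(\mathcal H,\mathcal D)$$

for every co-safe $\mathcal D$. If every $\mathcal H_i$ has the same sensor as $\mathcal H$, this holds for every parity automaton.

Theorem 4 covers grid abstractions of the kind used in [1]. Let $\xi(s)$ be a representative point of the level $k$ box containing $s$. Use the sensor $\gamma(\cdot|\xi(s))$, and average $\tau(\cdot|\xi(s),u)$ over boxes. This preserves both assumptions and their constants. The transition kernels converge uniformly because the densities $\tau(\cdot|s,u)$ form a totally bounded subset of $L^1$. The sensors converge if $s\mapsto\gamma(\cdot|s)$ is uniformly continuous in $L^1$ on each cell.

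The horizon (6) is very large, because it iterates $R$. Some iteration of this kind is unavoidable.

**Proposition 1.** Let the states be independent and uniform on $\mathcal S$, let the sensor be resolving, and let $B\ne\mathcal S$ be a cell. Put

$$\varrho(t)=|\mathcal C|^{-1}\int(t\gamma_B-\gamma_{\mathcal S\setminus B})^+dy.$$

For each $k\ge1$ there is a co-safe automaton with $k+2$ states, over two inputs, for which $p^*=1$, but acceptance within $N$ steps with probability at least $1-\varepsilon$, where $0<\varepsilon\le1/4$, requires

$$N\ge\varepsilon/\varrho^{\circ k}(4\varepsilon).$$

Here $\varrho^{\circ k}$ denotes the $k$-fold iterate.

For two point states observed in Gaussian noise, $\log(1/\varrho(t))$ grows at least as fast as a multiple of $\log^2(1/t)$. Thus $\log N$ must grow at least as fast as a multiple of $(\log(1/\varepsilon))^{2^k}$.

### B. All Other Sensors

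**Theorem 5.** Suppose that a sensor satisfying Assumption 2 is not resolving. After subdividing the cells, there are systems $\mathcal H_\theta$, $\theta>0$, with this sensor, four inputs and independent states. They satisfy Assumption 1 with locally uniform constants and depend continuously on $\theta$. For some $\theta^*>0$, the following hold.

1. For the single system $\mathcal H_{\theta^*}$, no algorithm takes a co-safe automaton and returns $p^*$ to within $1/20$.
2. For one fixed co-safe automaton, $p^*=1$ when $\theta<\theta^*$, while $p^*\le1/2$ when $\theta\ge\theta^*$, with equality at $\theta^*$.
3. If the sensor is effective, no algorithm solves Problem 1 for all effective systems with this sensor.

In part 1 the input is a finite automaton, so the obstruction does not come from comparing real numbers.

## V. Example: Switched Affine Systems with Gaussian Noise

Consider the dynamics of [1], clipped to a compact rectangle $\mathcal X\subset\mathbb R^m$ with nonempty interior, $m\ge1$:

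$$q_{n+1}\sim T_q(\cdot|x_n,q_n,u_n),\qquad x_{n+1}=\operatorname{sat}\big(A(q_{n+1})x_n+g(q_{n+1},u_n)+v_n\big). \tag{7}$$

Here $\operatorname{sat}$ is coordinatewise projection onto $\mathcal X$, and the $v_n$ are i.i.d. nondegenerate Gaussian vectors. Cut $\mathcal X$ by finitely many coordinate hyperplanes. A cell consists of a mode and a relatively open face of the resulting grid. Assume that on each cell, $T_q(q'|\cdot,u)$ is Lipschitz and is either identically zero or bounded away from zero.

The mode is reported through a separate, conditionally independent channel that is resolving on the finite set of modes. Exact observation qualifies. So does the indicator vector of the mode plus nondegenerate Gaussian noise. For the continuous state we compare the sensors

$$y^x=C(q)x+w \tag{8}$$

and

$$y^x=\big(C(q)x,\ \|x\|^2\big)+w, \tag{9}$$

each with nondegenerate Gaussian noise $w$.

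**Proposition 2.** These systems satisfy Assumptions 1 and 2. Sensor (8) is never resolving. Sensor (9) is resolving for every noise covariance, provided each $C(q)$ has full column rank.

Take the thermostat of [1], with computable parameters and its temperature clipped to a bounded range. After one noisy measurement of the squared temperature is added, every ω-regular specification on temperature intervals, modes and inputs can be verified to arbitrary accuracy. Two examples show what can happen without that measurement.

**An undecidable scalar system.** Let $x_{n+1}=v_n$ and $y_n=x_n+w_n$, with standard normal noises, no clipping, and four inputs that only the specification reads. Choose a symmetric interval $K$ of mass $2/3$ under $\mathcal N(0,1/2)$, and let specifications read whether $x_n\in K$. These labels are independent, so they form a system with two point cells.

The posterior of $x_n$ is $\mathcal N(y_n/2,1/2)$. The odds against $K$ therefore have minimum $1/2$, attained at $y_n=0$. This is the system $\mathcal H_{\theta^*}$ in the proof of Theorem 5, so approximation is undecidable.

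Now add an independent Gaussian measurement of $x_n^2$. Very negative readings single out $K$, and very positive readings single out its complement. Theorem 3 then applies.

**Failure of grid convergence.** Take $\mathcal S=[-2,2]$ with cells $[-2,-1)$, $B=[-1,1]$ and $(1,2]$. Let $y=x+w$, where $w$ has standard normal density $\phi$. Let the states be independent, with Lebesgue density proportional to $1$ on $B$ and to $\theta$ elsewhere. The posterior odds against $B$ are

$$\theta\,\frac{\int_1^2\phi(x)\cosh(xy)\,dx}{\int_0^1\phi(x)\cosh(xy)\,dx}.$$

Comparing $\cosh(xy)$ with $\cosh y$ shows that they are smallest at $y=0$. Choose $\theta$ so that this minimum is $1/2$. The automaton of Theorem 5(2) then has value $1/2$.

The density $\phi$ is strictly concave on $B$ and strictly convex on each outer cell. A grid with midpoint representatives therefore makes the odds at $y=0$ strictly smaller than $1/2$. By (12) in the Appendix, the abstraction, with observations left continuous, has value $1$ at every grid level.

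## VI. Conclusion

For bounded PODTSHS with nondegenerate, piecewise Lipschitz dynamics, cellwise observation supports and computable data, a single property of the sensor determines whether ω-regular verification can be carried out approximately for all systems. The same property characterizes continuity of the optimal probability in the transition kernel. It concerns the most informative observations that the sensor can produce, and a small noise variance cannot substitute for it.

The approximation algorithm is not practical, and there is a large gap between the horizon (6) and the lower bound of Proposition 1. Closing this gap, treating unbounded state spaces, and finding restrictions on the dynamics that compensate for a linear sensor remain open.

## Appendix

**Proof of Lemma 1.** The first input $u_0$ is fixed by the policy, and $d_1$ is the same from both initial states. Assumption 1 gives $\tau(\cdot|s,u_0)\le\kappa^{-2}\tau(\cdot|\bar s,u_0)$. Integrate the conditional probability of $E$ given $s_1$ against this inequality. ∎

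**Proof of Lemma 2.** For $|\cdot|$, take $\alpha\equiv1$. For $V_N$ and $V$, let $\alpha(s,d)$ be the winning probability of a rule from $(s,d)$. If the rule stops at once, $\alpha(\cdot,d)$ is constant on cells. Otherwise

$$\alpha(s,d)=\int\tau(s'|s,u_0)\,\alpha'\big(s',\delta(d,c(s),u_0)\big)\,ds'$$

for some $\alpha'$ with values in $[0,1]$, and Assumption 1 bounds the variation of $\alpha$.

For any $\alpha$ in the representation of $F$, its integral over $B\times D$ differs from $\sigma(B)\sum_d\beta(d)\alpha(s,d)$ by at most $L2^{-k}\sigma(B)$. Its integral over the complement lies in $[0,\sigma(\mathcal S\setminus B)]$. Taking suprema gives (4). ∎

**Proof of Lemma 3.** Suppose that neither alternative ever holds. We show by induction that $V_N\le\bar V-\eta$ at all pure states whose nodes lie in $Z$. This holds for $V_0=h$.

For the inductive step, consider such a pure state $[s,\beta]$ and an input $u$. If its node has a successor outside $Z$, then $Q_uV_N\le Q_uV<\bar V-\eta$ there. If all successors $(c',\beta')$ lie in $Z$, we use the fact that $V_N$ is a supremum of linear functionals:

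$$Q_uV_N([s,\beta])\le\iint\gamma(y|s')\tau(s'|s,u)V_N([s',\beta'])\,ds'\,dy\le\bar V-\eta.$$

Equation (3) completes the induction. Letting $N\to\infty$ gives $\bar V\le\bar V-\eta$, a contradiction. ∎

**Proof of Theorem 2.** We may assume that $\mathcal A\ne\{\emptyset\}$. Put

$$e_n=\sup\{F(\sigma)-V_n(\sigma):|\sigma|=1,\ \operatorname{supp}\sigma\in\mathcal A\}.$$

This sequence is nonincreasing and at most one. By (6), it suffices to prove that $e_n>\varepsilon$ implies $e_{n+M+1}\le e_n-a_{M+1}$.

Fix such an $n$, and set $G_j=e_n|\cdot|-F+V_{n+j}$. These functions increase with $j$, and are nonnegative on measures with support in $\mathcal A$. For $|\sigma|=1$ and any $u$, equation (3) gives

$$G_j(\sigma)\ge\varepsilon-(F-h)(\sigma),\qquad G_{j+1}(\sigma)\ge Q_uG_j(\sigma)-(F-Q_uF)(\sigma). \tag{10}$$

*Step 1: propagation through one observation.* Let $|\sigma|=1$ and let $u$ be $\mathcal A$-safe at $\operatorname{supp}\sigma$. Suppose that $\sigma(c)\ge1/|\mathcal C|$, $c\xrightarrow{u}c'$ and $s'\in c'$. For $a\in(0,1]$, let $B$ be the box of level $k=\lceil\log_2(4L/a)\rceil$ that contains $s'$. Write $\mu_y=\Phi_{y,u}\sigma$, and let $\beta_y$ be its normalized $D$-marginal on $B$. We claim that

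$$G_j([s',\beta_y])\ge a\ \text{ for almost all }y\text{ with }\mu_y(B)>0\quad\Longrightarrow\quad Q_uG_j(\sigma)\ge R(a). \tag{11}$$

Apply the upper bound in (4) to $F$ and the lower bound to $V_{n+j}$. This gives

$$G_j(\mu_y)\ge(a-2L2^{-k})\mu_y(B)-\mu_y(\mathcal S\setminus B).$$

By (2) and safety, $G_j(\mu_y)\ge0$ for almost all $y$. The displayed inequality therefore also holds when $\mu_y(B)=0$.

The predicted state density is at least $\kappa/|\mathcal C|$ on $c'$ and at most $1/\kappa$ everywhere. Since $2L2^{-k}\le a/2$, we obtain

$$G_j(\mu_y)\ge\frac1\kappa\Big(\frac{a\kappa^2}{2|\mathcal C|}\gamma_B(y)-\gamma_{\mathcal S\setminus B}(y)\Big)^+.$$

Integration proves (11). When $\sigma$ is pure, $\beta_y$ is the vector $\beta'$ of the successor node, whatever the value of $y$.

*Step 2: one point in every node.* Call a node $(c,\beta)$ *$j$-good* if $G_j([s,\beta])\ge a_j$ for some $s\in c$. Since the $a_j$ decrease, a $j$-good node is also $(j+1)$-good.

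Fix a node with support in $\mathcal A$. Let $\mathcal N$ consist of it and all nodes reachable from it by $\mathcal A$-safe inputs, so that $|\mathcal N|\le M$. Apply (A2) with $Z=\mathcal N$ and $\eta=\varepsilon/2$. No safe input leaves $\mathcal N$, so the stopping alternative holds. By (10), some node of $\mathcal N$ is $0$-good.

Now suppose that the set $Z$ of nodes of $\mathcal N$ that are not $j$-good is nonempty. Apply (A2) with $\eta=a_{j+1}$ to obtain a pure state $\sigma$. Under the stopping alternative, (10) gives $G_{j+1}(\sigma)\ge\varepsilon-a_{j+1}\ge a_{j+1}$. Under the other alternative, the node of $\sigma$ has a $j$-good successor. Taking $s'$ to be a point that witnesses this, (10), (11) and (5) give

$$G_{j+1}(\sigma)\ge R(a_j)-a_{j+1}\ge a_{j+1}.$$

In both cases a new node becomes good. Hence every node with support in $\mathcal A$ is $(M-1)$-good.

*Step 3: every pure state.* Let $\sigma$ be pure with support in $\mathcal A$, and apply (A1). If $F(\sigma)\le h(\sigma)$, then $G_M(\sigma)\ge\varepsilon$. Otherwise take the input given by (A1) and any successor node. That node is $(M-1)$-good, so (10) and (11) give $G_M(\sigma)\ge R(a_{M-1})$. In both cases $G_M(\sigma)\ge a_M$.

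*Step 4: every information state.* Let $|\sigma|=1$ with support in $\mathcal A$, and apply (A1) again. The stopping alternative gives $G_{M+1}(\sigma)\ge\varepsilon$. Otherwise take the input $u$ given by (A1), a cell $c$ of mass at least $1/|\mathcal C|$, an edge $c\xrightarrow{u}c'$, and any $s'\in c'$.

The support of $[s',\beta_y]$ is contained in that of $\mu_y$, so it belongs to $\mathcal A$ for almost all $y$. Step 3, (10) and (11) give $G_{M+1}(\sigma)\ge R(a_M)$.

Thus $G_{M+1}(\sigma)\ge a_{M+1}$ in all cases, which says that $e_{n+M+1}\le e_n-a_{M+1}$. ∎

**Proof of Lemma 4.** If $\operatorname{supp}\sigma\in\operatorname{Win}(\mathcal W)$, then $V(\sigma)=|\sigma|$ by definition. Conversely, suppose that a rule loses mass at most $\eta$ from $\sigma$. By Lemma 1, it loses with probability at most $\eta/(\kappa^2\sigma(c\times\{d\}))$ from each $(s,d)$ with $s\in c$ and $(c,d)\in\operatorname{supp}\sigma$. This proves the first assertion. Together with (2), it shows that

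$$Q_uV(\sigma)=|\sigma|\quad\Longrightarrow\quad u\text{ is }\operatorname{Win}(\mathcal W)\text{-safe at }\operatorname{supp}\sigma. \tag{$*$}$$

*The family $\operatorname{Win}(\mathcal W)$ is valid.* If $\operatorname{supp}\sigma\notin\mathcal W$, then $h(\sigma)<|\sigma|$. So (B1) follows from (3) and $(*)$.

Suppose that (B2) fails at some set. Choose a node with that support, and let $Z$ consist of it and all nodes reachable from it by $\operatorname{Win}(\mathcal W)$-safe inputs. All supports in $Z$ lie in $\operatorname{Win}(\mathcal W)\setminus\mathcal W$. Hence $\bar V=1$, and $h$ is a constant less than one on each node of $Z$.

Let $\eta\to0$ in Lemma 3. Since $Z$ and $\mathcal U$ are finite, there are $(c,\beta)\in Z$ and an input $u$ giving a successor outside $Z$ such that $\sup_{s\in c}Q_uV([s,\beta])=1$. The function $Q_uV$ is the optimal winning mass among rules that begin with $u$. Lemma 1 therefore gives $Q_uV([s,\beta])=1$ for all $s\in c$. By $(*)$ the input $u$ is safe, which contradicts the definition of $Z$.

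*Every valid family $\mathcal A$ is contained in $\operatorname{Win}(\mathcal W)$.* We check that $(\mathcal A,|\cdot|)$ is admissible. Condition (A1) follows from (B1). For (A2), start at any node of $Z$ and follow the sequence given by (B2). It either leaves $Z$ by a safe input, or ends in $Z$ at a node where $h=1$. For a resolving sensor, Theorem 2 applies with every $\varepsilon$ and gives $V(\sigma)=|\sigma|$ whenever $\operatorname{supp}\sigma\in\mathcal A$.

*Computation.* Begin with all subsets of $\mathcal C\times D$. Repeatedly delete any set that violates (B1) or (B2), together with its supersets. Safety of an input is monotone in the family, so no member of $\operatorname{Win}(\mathcal W)$ is ever deleted. The process ends with a valid family after at most $2^{|\mathcal C||D|}$ deletions, and each test is a graph search. ∎

**Proof of Lemma 5.** After a rule names the projection of some $P\in\mathcal K$, continue with a policy that keeps $P$ with error $\eta$. If the rule has won, $J$ is then even with conditional probability at least $1-\eta$. Hence $p^*\ge V(\sigma_0)$.

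For the converse, note that there are finitely many sets of promises. So there is $\eta_0>0$ such that every set that can be kept with error $\eta_0$ belongs to $\mathcal K$. Fix a point $s_c$ in each cell. Given a policy $\pi$, let $\pi^{(n)}$ be its continuation after $y_1,\dots,y_n$, and put

$$P_n=\big\{(c,d,j):\mathbb P^{\pi^{(n)}}_{s_c,d}[\mathsf E_j]\ge1-\kappa^2\eta_0\big\}.$$

This set depends only on $\pi$ and the observations. It belongs to $\mathcal K$ by Lemma 1. We claim that for every initial law and every even priority $j$,

$$\mathbb P^\pi\big[J=j,\ (c(s_n),d_n,j)\notin P_n\big]\to0. \tag{$**$}$$

Let $\mathsf E_j^n$ be the event $\mathsf E_j$ for the trajectory from time $n$ onward. These events increase to $\{J=j\}$. Let $\mathcal G_n$ be generated by all system states, automaton states and observations up to time $n$. Then

$$\zeta_n:=\mathbb P^\pi[\mathsf E_j^n\mid\mathcal G_n]=\mathbb P^{\pi^{(n)}}_{s_n,d_n}[\mathsf E_j].$$

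The $L^1$ distance between $\zeta_n$ and $\mathbb P^\pi[J=j\mid\mathcal G_n]$ tends to zero. By Lévy's zero-one law, $\zeta_n\to\mathbf 1\{J=j\}$ in probability. If $\zeta_n\ge1-\kappa^4\eta_0$, Lemma 1 gives $(c(s_n),d_n,j)\in P_n$. This proves $(**)$.

Now follow $\pi$ until time $n$ and name the projection of $P_n$. Letting $n\to\infty$ in $(**)$ gives $V(\sigma_0)\ge\mathbb P^\pi[J\text{ is even}]$. ∎

**Proof of Lemma 6.** Suppose that $\mathcal F\subseteq\Psi(\mathcal F)$, and let $P\in\mathcal F$ and $\eta\in(0,1)$. Play in phases $i=1,2,\dots$, starting with current set $P$. In phase $i$, use a rule with error at most $\eta2^{-i}$ that witnesses membership of the current set in $\Psi(\mathcal F)$. If it names $P'\times\{1\}$, make $P'$ the current set.

A rule for a nonempty set cannot stop at time zero, because the flag $b$ must change. If the current set is empty, continue arbitrarily. This defines a policy.

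Start from a promise $(c,d,j)\in P$. A successful phase reads priority $j$, reads nothing larger, and ends with the true triple $(c(s_n),d_n,j)$ in the new current set. All phases succeed with probability at least $1-\eta$, and then $\mathsf E_j$ holds. Thus $\mathcal F\subseteq\mathcal K$.

It remains to show that $\mathcal K\subseteq\Psi(\mathcal K)$. Let $\pi$ keep $P\in\mathcal K$ with error $\eta$. Follow $\pi$ until time $n$ and name $P_n\times\{1\}$. Start from $s_c$ and automaton state $(d,j,0)$, where $(c,d,j)\in P$. On $\mathsf E_j$ we have $J=j$, the state $\bot$ is never entered, and the flag is eventually one.

By $(**)$, for large $n$ the rule loses with probability at most $2\eta$ from each of these finitely many initial states. By Lemma 1, it loses with probability at most $2\eta/\kappa^2$ throughout their cells. As $\eta$ is arbitrary, $P\in\Psi(\mathcal K)$. ∎

**Proof of Theorem 3.** The map $\Psi$ is monotone, and Lemma 4 computes it. Iterating from the family of all sets of promises gives $\mathcal K$ after at most $2^{|\mathcal C||D|^2}$ steps, by Lemma 6. By Lemmas 4 and 5, $p^*=1$ exactly when $\operatorname{supp}\sigma_0\in\operatorname{Win}(\mathcal W^*)$. This proves part 1. Part 2 follows from Lemma 5 and Theorem 2.

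For part 3, a sensor perturbation of size $\eta'$ changes $r(k,\eta)$ by at most $|\mathcal C|\eta'$. So $r(k,\eta)$ is computable for rational $\eta$. Since it is positive, refining the approximation eventually yields a positive rational lower bound. We can therefore compute numbers satisfying (5), and the horizon $N$, for accuracy $\varepsilon/4$.

Take a finite approximation with $(2N+1)\eta'\le\varepsilon/4$, and solve its stopping problem by enumeration. By (P), its value is within $\varepsilon/2$ of $p^*$. Its optimal rule wins in $\mathcal H$ with probability at least $p^*-3\varepsilon/4$.

Continue with the phased policy from the proof of Lemma 6, with error $\varepsilon/4$. Each phase rule can be computed as follows. For $P\in\mathcal K$, take the initial measure that places $ds$ on each element of $P\times\{0\}$. Search over horizons and finite approximations until (P) certifies a rule that loses mass at most $\kappa^2\eta$. The search ends because $P\in\Psi(\mathcal K)$. By Lemma 1, the rule has error at most $\eta$ from every relevant state. ∎

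**Proof of Theorem 4.** For a co-safe automaton with absorbing accepting set $D_{\rm acc}$, the value $p^*$ of any system equals $V(\sigma_0)$ for the family of subsets of $\mathcal C\times D_{\rm acc}$.

Choose $a_0=\varepsilon/2$ and $a_{j+1}=R(a_j)/4$, using the function $R$ of $\mathcal H$. The corresponding functions for $\mathcal H_i$ converge to $R$ pointwise. So these finitely many numbers satisfy (5) for $\mathcal H_i$ when $i$ is large. Theorem 2 then gives a single horizon $N$ with error at most $\varepsilon$ for all these systems. Their $N$-step values converge by (P), which proves the first assertion.

If the sensors coincide, so do the collections $\mathcal O$. The cell graphs coincide once the transition kernels are less than $\kappa$ apart. By Theorem 3, the family $\mathcal W^*$ is then common to all the systems, and the same argument applies. ∎

**Proof of Proposition 1.** The inputs are *go* and *wait*. Playing *go* outside $B$ rejects, $k$ consecutive plays of *go* inside $B$ accept, and *wait* resets the count. An *attempt* begins with count zero and ends at the first *wait*, acceptance or rejection.

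Assign payoff $t>0$ to acceptance and $-1$ to rejection. The states are independent, so backward induction shows that the best expected payoff of an attempt is $\varrho^{\circ k}(t)$. An attempt starting at time zero, without an observation, does no better.

This payoff is positive because the sensor is resolving. Repeating an optimal attempt therefore accepts with probability at least $1/(1+t)$. Letting $t\to0$ gives $p^*=1$.

Given any policy, make it wait from time $N$ onward. At most $N$ attempts have nonzero payoff, so

$$t\,\mathbb P[\text{accept}]-\mathbb P[\text{reject}]\le N\varrho^{\circ k}(t).$$

For $t=4\varepsilon$ and acceptance probability at least $1-\varepsilon$, the left side is at least $\varepsilon$. ∎

**Proof of Theorem 5.** For a probabilistic finite automaton $\mathcal P$ with rational transition probabilities, let $\mathcal P(\mathsf w)$ be its acceptance probability on a word $\mathsf w$, and let $\operatorname{val}\mathcal P=\sup_{\mathsf w}\mathcal P(\mathsf w)$. We use the following result of [7], [8]: no algorithm distinguishes $\operatorname{val}\mathcal P>2/3$ from $\operatorname{val}\mathcal P<1/3$, given that one of them holds.

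We may assume that the alphabet is $\{0,1\}$, that the empty word is rejected, and that each transition is determined by the state, the letter and one fair coin. To arrange this, encode letters in binary after an initial dummy symbol, and simulate each rational transition by rejection sampling. Let the word request any number of sampling trials. Reject if the word is malformed, or if it ends or moves on before a trial succeeds. Acceptance probabilities never increase, and they approach the original ones as the number of trials grows. The value is thus unchanged.

*The system.* Since the sensor is not resolving, there is a box $B\ne\mathcal S$ for which

$$t_0=\operatorname*{ess\,inf}_{y:\,\gamma_B(y)>0}\frac{\gamma_{\mathcal S\setminus B}(y)}{\gamma_B(y)}\in(0,\infty).$$

In $\mathcal H_\theta$, let $s_1,s_2,\dots$ be independent, with density proportional to $1$ on $B$ and to $\theta$ elsewhere. Take $\rho$ uniform, and subdivide the cells so that $B$ is a cell. Assumption 1 then holds with locally uniform constants.

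Let $\ell_n=\mathbf 1\{s_n\notin B\}$. The posterior odds of $\ell_n=1$ against $\ell_n=0$ have essential infimum $\theta t_0$. Put $\theta^*=1/(2t_0)$.

*The specification.* The inputs are $0$, $1$, *commit* and *abort*. The automaton ignores time zero. A *round* is a string of binary inputs ended by *commit* or *abort*. The label at the ending step is ignored.

Suppose that a round consists of $2n$ binary inputs, $n\ge1$, followed by *commit*. Group its steps into pairs, and let $\mathsf w$ be the word formed by the first inputs of the pairs. The automaton acts as follows.

- It accepts forever if all $2n$ labels are zero.
- It rejects forever if every pair of labels is $01$ or $10$, and $\mathcal P$ rejects $\mathsf w$ when these pairs are used as its coins.

In all other cases, and after all other rounds, a new round begins. This is a finite co-safe automaton that can be computed from $\mathcal P$.

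*Upper bound.* Let $\theta\ge\theta^*$, fix a policy, and condition on all observations. The inputs and rounds are then fixed. The labels are independent, and each has odds at least $1/2$.

In a committed round, each string of $n$ pairs from $\{01,10\}$ is therefore at least $2^{-n}$ times as likely as the zero string. So the probability of rejecting in that round is at least $1-\mathcal P(\mathsf w)$ times the probability of accepting in it. Summing over rounds and removing the conditioning gives

$$(1-\operatorname{val}\mathcal P)\,\mathbb P[\text{accept}]\le1-\mathbb P[\text{accept}].$$

Hence $p^*\le1/(2-\operatorname{val}\mathcal P)$.

*Lower bound.* Fix a word $\mathsf w$ of length $n\ge1$, and a number $t$ larger than the essential infimum of the odds. Spell $\mathsf w$ in every round. Commit if all $2n$ posterior odds are at most $t$, and abort otherwise.

Each round accepts with positive probability, and rejects with probability at most $(2t)^n(1-\mathcal P(\mathsf w))$ times as large. The rounds are independent, so

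$$p^*\ge\frac1{1+(2t)^n(1-\mathcal P(\mathsf w))}. \tag{12}$$

*Conclusion.* At $\theta=\theta^*$, let $t\downarrow1/2$ and then optimize over $\mathsf w$. We obtain

$$p^*=\frac1{2-\operatorname{val}\mathcal P}.$$

This exceeds $3/4$ in one of the two promised cases and is below $3/5$ in the other, which proves part 1.

For part 2, let $\mathcal P$ reject every word. The preceding bounds settle the case $\theta\ge\theta^*$. For $\theta<\theta^*$, take $t<1/2$ and let $n\to\infty$ in (12).

For part 3, suppose that an algorithm solves Problem 1 for this sensor. For rational $\theta$, an effective description of $\mathcal H_\theta$ can be computed from $\theta$. By part 2, the algorithm decides whether $\theta<\theta^*$. So $\theta^*$ is a computable real and $\mathcal H_{\theta^*}$ is effective. Applying the algorithm to this system contradicts part 1. ∎

**Proof of Theorem 1.** If (a) holds, Theorem 3 gives (b) and Theorem 4 gives (c). If (a) fails, parts 3 and 2 of Theorem 5 show that (b) and (c) fail. ∎

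**Proof of Proposition 2.** A face on which some coordinate is fixed at an interior grid value has probability zero under (7). On any other face, the density of $x_{n+1}$ given $q_{n+1}$ is a Gaussian density integrated over the half-lines of the clipped coordinates. It is positive and jointly continuous in $(x_n,x_{n+1})$ on compact sets.

Gaussian laws with fixed nondegenerate covariance are Lipschitz in their means in total variation, and clipping does not increase that distance. With the hypothesis on $T_q$, this gives Assumption 1. Assumption 2 holds because Gaussian densities are positive and the mode channel depends only on $q$.

Let $\Lambda$ be the covariance of $w$. For sensor (8), choose a box $B$ and a vector $z$ such that $B-z$, $B$ and $B+z$ are disjoint and lie in one cell. The arithmetic-geometric mean inequality gives

$$\gamma(y|x+z,q)+\gamma(y|x-z,q)\ge2\exp\big(-\tfrac12z^TC(q)^T\Lambda^{-1}C(q)z\big)\,\gamma(y|x,q).$$

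Integrating over $B$ shows that $\gamma_{\mathcal S\setminus B}/\gamma_B$ is bounded away from zero. So this sensor is not resolving.

For sensor (9), let $B$ be a box of dimension $j$ in mode $q$, with center $x^*$. Choose $\lambda$ with $C(q)^T\lambda=2x^*$. At the observation $y^x=t\Lambda(\lambda^T,-1)^T$, the likelihood within mode $q$ is proportional to

$$f(x)\exp(-t\|x-x^*\|^2),$$

where $f$ is positive, continuous and independent of $t$.

As $t\to\infty$, its integral over $B$ is at least a constant times $t^{-j/2}$. The rest of the cell of $B$, and the cells whose closures miss $x^*$, contribute exponentially small amounts. Every other cell of mode $q$ has dimension at least $j+1$, and contributes $O(t^{-(j+1)/2})$.

By continuity in $y^x$, there is thus an event of positive measure on which $B$ outweighs the rest of mode $q$ by any prescribed factor. Fix this event. Since the mode channel is resolving, intersecting with a suitable event of that channel makes the relative contribution of all other modes arbitrarily small. Hence the sensor is resolving. ∎
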